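# Maximum Entropy and the Random Nearly Black Object: A Threshold for Stable Superresolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Donoho, Johnstone, Hoch and Stern proved that positivity recovers an object from the lowest fraction $\epsilon$ of its Fourier coefficients if less than a fraction $\epsilon/2$ of its samples are nonzero. They also showed that clustered spikes make the recovery sensitive to noise. We determine this sensitivity for a one-dimensional object whose $n$ samples are lit independently with probability $p$, with amplitudes bounded above and below.

Throughout the range $p<\epsilon/(2-\epsilon)$, where positivity identifies such an object, the answer depends on one explicit number $\theta(p,\epsilon)$. The noise amplification constant is $n^{\max(1/2,1/\theta)+o(1)}$. For $\theta>2$ it has order $\sqrt n$, as with complete data. In Gaussian noise of level $\sigma$, Maximum Entropy with the usual chi-squared constraint has error per sample $\sigma^{\min(1,\,2\theta/(2+\theta))+o(1)}$, as $n\to\infty$ and then $\sigma\to0$. Stability therefore has its own threshold, $\theta=2$, which for small $\epsilon$ lies at $p\approx0.185\,\epsilon^4$. Between the two thresholds, another convex method is more accurate by a power of $\sigma$.

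**Key Words and Phrases.** Superresolution. Positivity constraints. Maximum Entropy. Phase transitions. Large deviations. Conjugate functions.

## 1 Introduction

In diffraction-limited imaging, a nonnegative object $x\in\mathbb R^n$ is observed through

$$y=Kx+z,$$

where $K$ records the $m$ lowest Fourier coefficients and $z$ is noise. Maximum Entropy (ME) reports the nonnegative object of largest entropy that fits the data to a given tolerance [11].

Donoho, Johnstone, Hoch and Stern [7] explained why this can restore the missing frequencies. The error of any nonnegative reconstruction that fits the data is controlled by

$$\omega(\Delta;x)=\sup\{\|x'-x\|_1:\ x'\ge0,\ \|K(x'-x)\|_2\le\Delta\}.$$

Let $C(K,x)$ be the least constant with $\omega(\Delta;x)\le C\Delta$ for all $\Delta>0$. Their Theorem 3 shows that $C$ is finite when $x$ has fewer than $m/2$ nonzero entries. Their Theorem 4 exhibits a cluster of $r$ spikes for which $C$ grows like $(n/m)^{2r+1/2}$.

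Later work has concentrated on the worst arrangement of spikes. Donoho [6] bounded the amplification in terms of the largest local number of spikes. For positive objects, Morgenshtern and Candès [14] obtained an $l_1$ amplification factor $C_r(n/m)^{2r}$ when the support splits into $r$ sufficiently separated sets. Sharp rates for clustered Fourier matrices appear in [1,2,17].

A random object contains runs of order $\log n$ spikes, so bounds based on its worst cluster deteriorate with $n$ at every density. For random supports that are known in advance, Tucci and Whiting [18] proved severe ill-conditioning of square systems, and Haikin and Zamir [12] reported divergent amplification for rectangular ones. These results leave open the densities at which positivity gives stable recovery.

We settle that question for independent samples, and establish three points.

[I] The sparsity condition of [7] cannot be upgraded to a guarantee of stability, even for typical objects. For small $\epsilon=m/n$, the constant $C$ keeps its complete-data order only up to a density of order $\epsilon^4$. We find the threshold exactly for every $\epsilon$.

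[II] Beyond the threshold, $\omega$ behaves like a fractional power of the noise level, and we find the power. ME with its usual tuning has this same exponent, although its noise is random and $\omega$ allows an adversary.

[III] In that range, a different convex method has a strictly better exponent than ME.

Section 2 treats $C$ and $\omega$. Section 3 treats ME and its competitors. Section 4 is a summary, and the proofs are in Section 5.

## 2 Noise Amplification for a Random Object

### 2.1 The Exponent

Indices are taken modulo $n$, and $m=2k+1<n$. As in [7], the rows of $K$ are $n^{-1/2}\cos(2\pi lj/n)$ for $0\le l\le k$ and $n^{-1/2}\sin(2\pi lj/n)$ for $1\le l\le k$. If $S$ is the support of $x$, then

$$C(K,x)=\sup\{\|v\|_1/\|Kv\|_2:\ v\ne0,\ v_j\ge0\text{ for }j\notin S\}.$$

Constant vectors show that $C\ge\sqrt n$ always. For complete data, with $K$ the identity, $C=\sqrt n$.

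**Standing assumptions.** We let $n\to\infty$ with $m/n\to\epsilon\in(0,1)$. The $x_j$ are independent. Each is $0$ with probability $1-p$, and is otherwise drawn from a fixed law on a bounded interval $[1,A]$. We assume $0<p<\epsilon/(2-\epsilon)$.

Put

$$\Lambda(t)=\log\frac{1-p+\sqrt{(1-p)^2+4pe^{2t}}}{2},\qquad
D(\beta)=\frac2\pi\int_0^\infty\frac{\Lambda'(\beta t)}{\cosh t}\,dt. \tag{1}$$

Then $\Lambda(0)=0$, $0<\Lambda'<1$ and $0<\Lambda''<1$. On $[0,\infty)$ the function $D$ increases from $2p/(1+p)$ to $1$. Our assumption on $p$ says that $D(0)<\epsilon$.

**Definition.** *The exponent $\theta=\theta(p,\epsilon)$ is the positive solution of $D(\theta)=\epsilon$.*

If $\epsilon<D(0)$, then $C=\infty$ with probability tending to one (Section 5.1.1). This uniqueness threshold is a consequence of Gale's description of the faces of cyclic polytopes [8,9]. Our results concern what happens below it.

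### 2.2 The Threshold

**Theorem 1** *Under the standing assumptions,*

$$\frac{\log C(K,x)}{\log n}\to\max\Big(\frac12,\frac1\theta\Big)\quad\text{in probability.}$$

*If $\theta>2$, then $C(K,x)/\sqrt n$ is bounded in probability.*

The constant $C$ describes infinitesimal noise. We next hold the noise per observation at a level $\sigma$ while $n$ grows. For random variables $Y=Y_{n,\sigma}$, write $Y\le\sigma^{a+o(1)}$ if

$$\lim_{\sigma\to0}\limsup_{n\to\infty}\Pr\{Y>\sigma^{a-\delta}\}=0\quad\text{for every }\delta>0.$$

Define $Y\ge\sigma^{a+o(1)}$ in the same way from the events $\{Y<\sigma^{a+\delta}\}$. Equality means that both hold.

**Theorem 2** *Under the standing assumptions,*

$$n^{-1}\omega(\sigma\sqrt m;x)=\sigma^{\alpha+o(1)},\qquad \alpha=\min\Big(1,\frac{2\theta}{2+\theta}\Big).$$

Both theorems place the threshold at $\epsilon=D(2)$. Substituting $s=e^{-t}$ in (1) gives

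$$D(\beta)=\frac4\pi\int_0^1\Big[1-\Big(1+\frac{4p\,s^{-2\beta}}{(1-p)^2}\Big)^{-1/2}\Big]\frac{ds}{1+s^2},$$

which increases with $p$. Rescaling $s$ and using dominated convergence gives, as $p\to0$,

$$D(0)\sim2p,\qquad D(1)\sim\frac8\pi\,p^{1/2},\qquad D(2)\sim\frac{4\,\Gamma(3/4)^2}{\pi^{3/2}}\,(4p)^{1/4}.$$

Thus $\theta>2$ exactly when $p<p_*(\epsilon)$, where

$$p_*(\epsilon)\sim\frac{\pi^6}{1024\,\Gamma(3/4)^8}\,\epsilon^4\approx0.185\,\epsilon^4\qquad(\epsilon\to0).$$

## 3 Application to Maximum Entropy

### 3.1 The Error of ME

Now let $z\sim N(0,\sigma^2I_m)$, independent of $x$. Fix $d>0$, which sets the default value, and fix $\gamma\ge1$. Define

$$\hat x_{ME}=\arg\min\Big\{\sum_j x_j'\log(x_j'/d):\ x'\ge0,\ \|y-Kx'\|_2\le\gamma\sigma\sqrt m\Big\}. \tag{2}$$

The choice $\gamma=1$ is the customary rule $\chi^2=m$. We shall see that the constraint set is nonempty with probability tending to one.

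**Theorem 3** *Under the standing assumptions, for every fixed $d>0$ and $\gamma\ge1$,*

$$n^{-1}\|\hat x_{ME}-x\|_1=\sigma^{\alpha+o(1)}.$$

### 3.2 Other Methods

Let $K^+$ be the pseudoinverse of $K$. For $2\le q<\infty$, let $\hat x_q$ be any minimizer of $\|K^+(y-Kx')\|_q$ over $x'\ge0$. The idea of controlling the back-projected residual comes from the Dantzig selector [3].

Define $D_0$ and $\theta_0$ like $D$ and $\theta$, with $\Lambda$ replaced by $\Lambda_0(t)=\log(1-p+pe^t)$.

**Theorem 4** *Make the standing assumptions, with Gaussian noise as above.*

*(a) For each fixed $q$, we have $n^{-1}\|\hat x_q-x\|_1\le\sigma^{\min(1,\,q\theta/(q+\theta))+o(1)}$.*

*(b) Suppose the amplitudes are uniform on $[1,2]$, and let $\delta>0$. For all small $\sigma$, every estimator, even one that is given $S$, satisfies $\liminf_n n^{-1}E\|\hat x-x\|_1\ge\sigma^{\theta_0+\delta}$.*

### 3.3 Interpretation

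The proofs show that about a fraction $R^{-\theta}$ of the object amplifies noise by a factor $R$. Rare dense stretches thus produce a power law, as in the Griffiths phase of a disordered magnet [10]. The threshold $\theta=2$ is where the local amplification loses its second moment. ME can gain entropy in such a stretch at little cost in fit, and the global constraint in (2) lets it spend its tolerance there.

When $\theta<2$, every $\hat x_q$ with $q>2$ has a better exponent than ME. When $\theta>1$, a large $q$ gives exponent one. No method has exponent one in the setting of Theorem 4(b) if $\epsilon<D_0(1)$, and $D_0(1)\sim(4/\pi)\,p\log(1/p)$ as $p\to0$.

For example, take $p=0.01$. Then $D(0)\approx0.02$, $D(1)\approx0.22$ and $D(2)\approx0.44$. About 2% of the spectrum determines the object, and about 22% gives exponent one for $\hat x_q$ with $q$ large. ME needs about 44%.

## 4 Summary

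For a random nearly black object, superresolution by positivity has two thresholds. Uniqueness holds up to the density $\epsilon/(2-\epsilon)$. Stability, measured by the quantities of [7] or by the error of (2), holds only up to $p_*(\epsilon)$. Between them the exponents of $C$, $\omega$ and ME are explicit functions of $\theta$.

We have not determined the best exponent over all estimators, for which Theorem 4 gives only bounds. Nor have we treated ME with $\gamma<1$, or objects in more than one dimension.

## 5 Proofs

Write $\hat v(\xi)=\sum_jv_je^{i\xi j}$, and let $\Pi=K^+K$ be the projection onto the observed frequencies. Then

$$\|Kv\|_2^2=\frac1n\sum_{l=0}^k|\hat v(2\pi l/n)|^2,\qquad \|Kv\|_2\le\|\Pi v\|_2\le\sqrt2\,\|Kv\|_2. \tag{3}$$

We extend $S$, and vectors in $\mathbb R^n$, periodically to $\mathbb Z$ when needed. Constants implied by $\lesssim$ do not depend on $n$, $\sigma$, $N$ or $R$. "With high probability" refers to $n\to\infty$.

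### 5.1 Proof of Theorem 1

#### 5.1.1 Dominoes

Let $2N<n$, and scan the sites $|j|\le N-2$ from left to right. On meeting an uncovered $j\in S$, lay the *domino* $\{j,j+1\}$. Let $Z_N\subset(-N,N)$ be the set of covered cells.

Left and right cells alternate, and all left cells lie in $S$. The scan never examines a right cell. So, given $Z_N$, the values of $x$ at right cells still have their original law.

By the renewal theorem, dominoes cover a fraction $2p/(1+p)=D(0)$ of a long interval. If $\epsilon<D(0)$, there are $k+1$ disjoint dominoes with high probability. Their $m+1$ cells carry a null vector of $K$. Its signs alternate, since trigonometric polynomials form a Chebyshev system. Hence $C=\infty$ in that case.

Put $u_*(t)=\operatorname{arcsech}|t|$ for $0<|t|\le1$, and $u_*(0)=0$. The set $\{u_*>s\}$ has length $2/\cosh s$, so

$$\int_{-1}^1\Lambda(\beta u_*)=\pi\beta D(\beta)\qquad(\beta\in\mathbb R). \tag{4}$$

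**Lemma 1** *If $h$ is continuous on $[-1,1]$, or $h=\beta u_*$, then*

$$N^{-1}\log E\exp\sum_{j\in Z_N}h(j/N)\to\int_{-1}^1\Lambda(h).$$

*The same holds conditionally on $0\in S$.*

**Proof.** The labels "uncovered", "left" and "right" form an irreducible Markov chain. Give weight $e^t$ to each covered site. The Perron root of the weighted transition matrix solves $\lambda^2=(1-p)\lambda+pe^{2t}$, so it equals $e^{\Lambda(t)}$. From any state, the expected weight of the next $\ell$ sites is therefore within constant factors of $e^{\ell\Lambda(t)}$.

This proves the limit for step functions. Conditioning on $0\in S$ alters only one transition and does not affect it. Each stated $h$ can be approximated by step functions both in $L^1$ and, for large $N$, in mean absolute value over the points $j/N$. Since $\Lambda$ is Lipschitz, the limit extends to $h$. ∎

#### 5.1.2 The Lower Bound

The following construction takes the place of the finite difference in [7, Theorem 4].

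**Proposition 1** *For each $\beta>\theta$ there are $c>0$ and $\epsilon'>\epsilon$ such that the following holds for all large $N$. On an event determined by $Z_N$, of probability at least $e^{-\beta cN}$, there is a vector $v$ determined by $Z_N$ and supported on it. It is negative on left cells, positive on right cells, and satisfies*

$$\|v\|_1=1,\qquad|\hat v(\xi)|\le e^{-cN}\quad\text{for }|\xi|\le\pi\epsilon'.$$

**Proof.** On the unit disc define

$$t(\zeta)=\frac{2N\zeta}{1+\zeta^2},\qquad r(\zeta)=N\,\frac{1-\zeta^2}{1+\zeta^2}.$$

The functions $r\pm it=N(1\pm i\zeta)/(1\mp i\zeta)$ have positive real part, so $\operatorname{Re}r\ge|\operatorname{Im}t|$. Also $t$ maps $(-1,1)$ increasingly onto $(-N,N)$. Let $\zeta_j$ be the preimage of $j$. Then $|\zeta_j|=e^{-u_*(j/N)}$ for $j\neq0$.

Set

$$B(\zeta)=\prod_{j\in Z_N}\frac{\zeta-\zeta_j}{1-\zeta_j\zeta},\qquad v_j=\frac{e^{-\pi\epsilon'r(\zeta_j)}}{B'(\zeta_j)}\quad(j\in Z_N).$$

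The signs of the $v_j$ alternate. For $\varrho$ near $1$, the residue theorem gives

$$\hat v(\xi)=\frac1{2\pi i}\oint_{|\zeta|=\varrho}\frac{e^{i\xi t(\zeta)-\pi\epsilon'r(\zeta)}}{B(\zeta)}\,d\zeta .$$

When $|\xi|\le\pi\epsilon'$ the numerator has modulus at most one. Letting $\varrho\to1$ gives $|\hat v(\xi)|\le1$. On the other hand, if $0\in Z_N$, then

$$\log|v_0|=W_N-\pi(\epsilon'-\epsilon)N,\qquad W_N=\sum_{j\in Z_N}u_*(j/N)-\pi\epsilon N.$$

Condition on $0\in S$, which has probability $p$ and implies $0\in Z_N$. By Lemma 1 and (4),

$$N^{-1}\log Ee^{sW_N}\to\Psi(s)=\pi s\,(D(s)-\epsilon)\qquad(s\in\mathbb R).$$

This limit is finite and differentiable, with $\Psi(\theta)=0$ and $c_0=\Psi'(\theta)>0$. By the Gärtner–Ellis theorem [5, Theorem 2.3.6], $W_N/N$ lies in any given neighborhood of $c_0$ with probability at least $e^{-\theta c_0N-o(N)}$.

Choose $c<c_0$ with $\beta c>\theta c_0$, and then $\epsilon'>\epsilon$ with $\pi(\epsilon'-\epsilon)<c_0-c$. For large $N$, the event $\{0\in Z_N,\ |v_0|\ge e^{cN}\}$ has unconditional probability at least $e^{-\beta cN}$. On it, replace $v$ by $\pm v/\|v\|_1$. ∎

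Divide the circle into $M=\lfloor n/2N\rfloor$ disjoint blocks centered at the points $2Nl$, and scan each separately. Take $N=\lfloor(1-\delta)\log n/(\beta c)\rfloor$. The blocks are independent, so with high probability the event of Proposition 1 occurs in one of them. By (3),

$$C\ge e^{cN}\gtrsim n^{(1-\delta)/\beta}.$$

Let $\delta\downarrow0$ and $\beta\downarrow\theta$. Together with $C\ge\sqrt n$, this is the lower bound.

#### 5.1.3 The Upper Bound

Put $\kappa_j=(1+j^2)^{-1}$, so that $\sum_j\kappa_j<4$. An *$R$-certificate at $l$* is a sequence $(b_j)_{j\in\mathbb Z}$ such that

- $\hat b(\xi)=0$ for $\pi m/n\le|\xi|\le\pi$;
- $b_0=1$, and $0\le b_j\le R\kappa_j$ for all $j$;
- $b_j\le\kappa_j/20$ whenever $j\ne0$ and $l+j\in S$.

Let $X_l\in[1,\infty]$ be the infimum of the $R$ for which one exists.

**Proposition 2** *Let $0<\theta'<\theta$. For large $n$, we have $\Pr\{X_l>R\}\lesssim R^{-\theta'}$ uniformly in $1\le R\le e^{\sqrt n}$.*

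We prove this in Section 5.1.4. Suppose $v\ge0$ off $S$. A certificate satisfies $\sum_jb_jv_{l+j}=\sum_jb_j(\Pi v)_{l+j}$, and negative terms on the left come only from $S$. So, whenever $X_l<\infty$,

$$v_l^+\le X_l\,(\kappa*|\Pi v|)_l+\tfrac1{20}(\kappa*|v|)_l. \tag{5}$$

Since $\sum v_l=\sum(\Pi v)_l$, we also have

$$\|v\|_1\le2\sum_lv_l^++\|\Pi v\|_1. \tag{6}$$

Insert (5) into (6). The last term of (5) contributes at most $\frac25\|v\|_1$ and can be absorbed on the left. Cauchy–Schwarz and (3) then give

$$C(K,x)\lesssim\Big(\sum_lX_l^2\Big)^{1/2}.$$

If $\theta>2$, take $\theta'>2$. With high probability all $X_l\le n$, and $E(X_l\wedge n)^2\lesssim1$. Hence $C/\sqrt n$ is bounded in probability.

If $\theta\le2$, take $R=n^{1/\theta'}\log n$. With high probability all $X_l\le R$, and

$$E\sum_l(X_l\wedge R)^2\lesssim nR^{2-\theta'}=o(R^2).$$

Hence $C\le R$ with high probability. Letting $\theta'\uparrow\theta$ completes the proof of Theorem 1.

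#### 5.1.4 Proof of Proposition 2

Take $l=0$. Fix $\beta\in(\theta',\theta)$, and put

$$\eta=(\epsilon-D(\beta))/4,\qquad\epsilon_0=D(\beta)+\eta.$$

Choose $0<w_1<w_2<w_3<\eta/2$ with $\beta w_1>\theta'w_3$. Choose an integer $T>\max(2/\epsilon_0,1/\eta)$ so large that

$$\beta\pi\sqrt T/(\epsilon_0T-2)\le\eta. \tag{7}$$

We describe trigonometric polynomials by the potentials of their zeros, as in [16]. On $\mathbb T=\mathbb R/T\mathbb Z$ let $g(t)=\log|2\sin(\pi t/T)|$, which has mean zero. For a measure or density $\nu$, put

$$V_\nu=g*\nu-(g*\nu)(0).$$

Let $\mathcal S$ be the set of measurable $s:[-1,1]\to[0,1]$, extended by zero to $\mathbb T$. It is weak-star compact. The next lemma says that a density of dominoes can either be balanced by additional zeros or is improbable.

**Lemma 2** *Each $s\in\mathcal S$ satisfies at least one of the following.*

*(a) Some continuous $\tau\ge0$ on $\mathbb T$ has $\int(s+\tau)<\epsilon_0T+1$ and $\max V_{s+\tau}<w_2$.*

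*(b) Some continuous $u$ has $\int_{-1}^1[\beta us-\Lambda(\beta u)]>\beta w_1$.*

We prove it in Section 5.1.5. The translates of $g$ form a compact subset of $L^1$, so $s\mapsto V_s$ is continuous from $\mathcal S$ to $C(\mathbb T)$. Thus, for fixed $\tau$ or $u$, each alternative defines an open subset of $\mathcal S$. By compactness, finitely many functions $\tau$ and $u$ serve for all $s$.

Let $s_N$ be the indicator of $\bigcup_{j\in Z_N}[j/N,(j+1)/N)$. By Lemma 1 and Markov's inequality, $s_N$ satisfies (b) for one of these $u$ with probability at most $e^{-\beta w_1N+o(N)}$. Otherwise it satisfies (a) for one of these $\tau$. In that case we build a certificate.

*The zeros.* Form a list $(t_a)$ of points of $\mathbb T$ as follows.

- Include $j/N$ for every $j\in Z_N$. If $0\in Z_N$, replace $0$ by a second copy of the point from the other cell of its domino.
- Include two copies of each point of $(0,T)$ at which $N\int_0^t\tau$ first reaches a positive even integer not exceeding $N\int\tau-2$.

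Let $\nu=N^{-1}\sum_a\delta_{t_a}$. Integrals of a fixed Lipschitz function, or its translates, against $\nu$ and against $s_N+\tau$ differ by $O(1/N)$. Every arc of length $1/N$ holds $O(1)$ points, and all points are at distance $\gtrsim1/N$ from $0$.

Put $g_L=\max(g,-L)$ and $\delta_L=\int(g_L-g)$. For fixed $L$,

$$g*\nu\le g_L*\nu\le g*(s_N+\tau)+O(\delta_L)+o(1).$$

Since $g_L-g$ decreases with distance from $0$, the spacing of the points gives $\int(g_L-g)\,d\nu\le O(\delta_L)+o(1)$. Hence

$$(g*\nu)(0)\ge(g*(s_N+\tau))(0)-O(\delta_L)-o(1).$$

As $\delta_L\to0$ when $L\to\infty$, we obtain $\max V_\nu\le w_2+o(1)$. This is uniform in $Z_N$, because only finitely many $\tau$ occur.

*The polynomial.* Define

$$f(t)=\prod_a\frac{\sin(\pi(t/N-t_a)/T)}{\sin(-\pi t_a/T)}.$$

Then $f(0)=1$, $|f|\le e^{w_2N+o(N)}$, and $f(j)=0$ for $j\in S$ with $0<|j|\le N-2$. There are fewer than $N(\epsilon_0T+1)$ factors, so the frequencies of $f$ are at most $\pi(\epsilon_0+\eta)$ in modulus.

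Moreover $f\ge0$ on $\mathbb Z$. A double zero contributes a square. The two numerators belonging to a domino $\{j,j+1\}$ have product

$$\tfrac12\Big[\cos\frac{\pi}{TN}-\cos\frac{\pi(2t-2j-1)}{TN}\Big],$$

which is nonnegative at every integer $t$. The pairing of sine factors is Logan's device [13], also used in [7].

*The certificate.* With $\operatorname{sinc}t=\sin t/t$ and $\ell=\lfloor\eta N/4\rfloor$, put

$$b_j=f(j)\,\operatorname{sinc}^2(\eta j)\,\operatorname{sinc}^{2\ell}(\eta j/\ell).$$

By Poisson summation, its spectrum lies in $|\xi|\le\pi(\epsilon_0+\eta)+4\eta$, and this bound is less than $\pi\epsilon$. The second factor is $\lesssim\kappa_j$. The third is at most $1$ everywhere, and at most $e^{2-\eta N/2}$ for $|j|\ge N-1$.

Since $w_2<w_3<\eta/2$, the sequence $b$ is an $e^{w_3N}$-certificate for large $N$. Therefore

$$\Pr\{X_0>e^{w_3N}\}\le e^{-\beta w_1N+o(N)}.$$

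Take $N=\lfloor(\log R)/w_3\rfloor$, which satisfies $2N<n$ in the stated range of $R$. As $\beta w_1>\theta'w_3$, the proposition follows. ∎

#### 5.1.5 Proof of Lemma 2

The two bounds in Theorem 1 meet because of the following inequality, whose constant $D(\beta)$ is the one in (4). Its proof uses the method of harmonic majorants for conjugate functions [4,15].

**Lemma 3** *Let $\beta>0$. Let $F$ be analytic near the closed unit disc, with $u=\operatorname{Re}F\ge0$ and $|\operatorname{Im}F|<\pi/2$ on that disc. Put $\bar u=u(0)$. Then the mean of $\Lambda(\beta u)$ over the unit circle is at most $\beta\bar u\,(D(\beta)+\beta\bar u)$.*

**Proof.** Let $\Phi$ be the odd function equal to $\Lambda(\beta s)$ for $s\ge0$. On the strip $|y|<\pi/2$, the Poisson integral with values $\Phi$ on both edges is $H(s+iy)=E\,\Phi(s+Y_y)$, where $Y_y$ has the symmetric density

$$\frac{\cos y\,\cosh t}{\pi(\sinh^2t+\cos^2y)}.$$

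Thus $\sinh Y_y$ is Cauchy with scale $\cos y$. So $|Y_y|$ is stochastically at most $|Y_0|$, and $Y_0$ has density $1/(\pi\cosh t)$.

We have $H(iy)=0$. For $s\ge0$, the bounds $0<\Lambda''<1$ give

$$\partial_sH=\beta\,E\Lambda'(\beta|s+Y_y|)\le\beta\,(D(\beta)+\beta s).$$

Hence $H(s+iy)\le\beta s\,(D(\beta)+\beta s)$.

Next, $\frac12[\Phi(s+t)+\Phi(s-t)]\ge\Phi(s)$ for $s,t\ge0$. For $t\le s$ this is convexity on $[0,\infty)$. For $t>s$, convexity gives

$$\tfrac12[\Phi(t+s)-\Phi(t-s)]\ge\tfrac12\Phi(2s)\ge\Phi(s).$$

It follows that $\Lambda(\beta u)\le H\circ F$. The right side is harmonic, so its mean is $H(F(0))$. ∎

Now suppose that (a) of Lemma 2 fails. Let $\tau$ range over the continuous nonnegative functions of mass $\epsilon_0T-\int s>0$. The functions $V_{s+\tau}$ form a convex subset of $C(\mathbb T)$, disjoint from the open convex set $\{V:\max V<w_2\}$. By the Hahn–Banach theorem there is a probability measure $\mu$ such that, for all these $\tau$,

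$$w_2\le\int V_{s+\tau}\,d\mu=\int(g*\mu-g)(s+\tau).$$

Take the infimum over $\tau$. This shows that the mean-zero function $g*\mu-g$ has a finite essential infimum $-\bar u$. It also shows that $u=g*\mu-g+\bar u\ge0$ satisfies $\int us-\epsilon_0T\bar u\ge w_2$.

Identify $\mathbb T$ with the unit circle. The Poisson extension of $u$ is the real part of

$$F(\zeta)=\bar u+\int\log\frac{1-\zeta e^{-2\pi it/T}}{1-\zeta}\,d\mu(t).$$

For $t\ne0$ the fraction maps the disc onto a half-plane whose boundary passes through $0$. So any two values of $\operatorname{Im}F$ differ by less than $\pi$.

Replace $F(\zeta)$ by $F(\varrho\zeta)$, with $\varrho<1$ near $1$, and add an imaginary constant. The new $F$ satisfies the hypotheses of Lemma 3. Its boundary real part, still called $u$, is continuous and has mean $\bar u$. By $L^1$ convergence as $\varrho\to1$, we may arrange that

$$\int us-\epsilon_0T\bar u>w_1. \tag{8}$$

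Parseval's identity gives $\int_{\mathbb T}(u-\bar u)^2\le\pi^2T/4$. So (8) and Cauchy–Schwarz yield $\epsilon_0T\bar u\le2\bar u+\pi\sqrt T$. By (7), $\beta\bar u\le\eta$. Lemma 3 now gives

$$\int_{-1}^1\Lambda(\beta u)\le\int_{\mathbb T}\Lambda(\beta u)\le\beta\epsilon_0T\bar u.$$

Together with (8), this is (b). ∎

### 5.2 Proof of Theorem 2

#### 5.2.1 The Upper Bound

We treat every $q\in[2,\infty)$, for later use. Put $q'=q/(q-1)$. Let $x'\ge0$ and $v=x'-x$.

The nonnegative sequence $b_j=\operatorname{sinc}^2(\epsilon j)$ has spectrum inside the observed band. So at every site,

$$v_l^+\le x'_l\le\sum_jb_jx'_{l+j}=\sum_jb_j(x+\Pi v)_{l+j}\lesssim1+(\kappa*|\Pi v|)_l.$$

Use this where $X_l>R$, and (5) elsewhere. Then (6) and Hölder's inequality give

$$\|v\|_1\lesssim\#\{l:X_l>R\}+\|X\wedge R\|_{q'}\,\|\Pi v\|_q .$$

Take $\theta'<\min(\theta,q')$ and $R=\sigma^{-q/(q+\theta')}$. By Proposition 2,

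$$E\,\#\{l:X_l>R\}\lesssim nR^{-\theta'},\qquad E\|X\wedge R\|_{q'}\lesssim n^{1/q'}R^{1-\theta'/q'}=n^{1/q'}R^{-\theta'}/\sigma.$$

Apply Markov's inequality and let $\theta'\uparrow\min(\theta,q')$. We obtain, uniformly over $x'\ge0$,

$$n^{-1/q}\|\Pi v\|_q\le\sigma^{1+o(1)}\quad\Longrightarrow\quad n^{-1}\|v\|_1\le\sigma^{\min(1,\,q\theta/(q+\theta))+o(1)}. \tag{9}$$

By (3), the case $q=2$ is the required upper bound.

#### 5.2.2 The Lower Bound

Constant perturbations give $\omega(\Delta;x)\ge\sqrt n\,\Delta$, which suffices if $\theta\ge2$. So suppose $\theta<\beta<2$. Take $c$ from Proposition 1, and let $N$ be the least integer with $e^{-(2+\beta)cN}\le\sigma^2$. Put $\rho=e^{-\beta cN}$.

Use the $M$ blocks of Section 5.1.2. Among those in which the event of Proposition 1 occurs, select blocks by independent coin tosses, so that each block is selected with overall probability exactly $\rho$. Let $v$ be the sum of the vectors in the selected blocks.

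Amplitudes are at least $1$, so $x+v\ge0$. By the law of large numbers,

$$n^{-1}\|v\|_1\to\frac{\rho}{2N}=\sigma^{2\beta/(2+\beta)+o(1)}. \tag{10}$$

On the observed band, $\hat v(\xi)=\sum_le^{2iNl\xi}G_l(\xi)$, where the $G_l$ are independent and identically distributed with $E|G_l|^2\le\rho e^{-2cN}\le\sigma^2$. Separating variance and mean gives

$$E|\hat v(\xi)|^2\le\sigma^2\Big(M+\Big|\sum_le^{2iNl\xi}\Big|^2\Big).$$

By (3) and Parseval's identity, $E\|Kv\|_2^2\le2M\sigma^2\le n\sigma^2/N$. Hence

$$\Pr\{\|Kv\|_2>0.1\,\sigma\sqrt m\}\lesssim1/N, \tag{11}$$

which tends to zero with $\sigma$. Combine (10) and (11), and let $\beta\downarrow\theta$. ∎

### 5.3 Proof of Theorem 3

Write $\phi(t)=t\log(t/d)$ and $J(x')=\sum_j\phi(x'_j)$.

*Room in the constraint.* Let $h$ be the positive part of $K^Tz$. Since $K$ has norm at most one,

$$\|z-Kh\|_2^2\le\|z\|_2^2-\|h\|_2^2.$$

By symmetry, $E\|h\|_2^2=\frac12\sigma^2\operatorname{tr}K^TK=\sigma^2(m+1)/4$. As a 1-Lipschitz function of $z$, $\|h\|_2$ has variance at most $\sigma^2$. Thus, with high probability,

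$$\|z-Kh\|_2\le0.9\,\sigma\sqrt m. \tag{12}$$

In particular $x+h$ is feasible in (2). Also $\|K(\hat x_{ME}-x)\|_2\le(\gamma+2)\sigma\sqrt m$ with high probability, so Theorem 2 gives the upper bound.

For the lower bound, suppose $x'\in[0,A+1]^n$ satisfies $\|K(x'-x)\|_2\le0.1\,\sigma\sqrt m$. By (12), $x'+h$ is feasible. For $0\le s\le A+1$ and $t\ge0$ we have $\phi(s+t)-\phi(s)\lesssim t+t^2$. So, for $\sigma\le1$ and with high probability,

$$J(\hat x_{ME})\le J(x'+h)\le J(x')+O(n\sigma). \tag{13}$$

*A competitor of larger entropy.* Suppose first that $\theta\ge2$. Obtain $x'$ by adding $\sigma\sqrt\epsilon/20$ to every coordinate of $x$. For small $\sigma$, the coordinates outside $S$ give $J(x)-J(x')\gtrsim n\sigma\log(1/\sigma)$ with high probability.

Suppose next that $\theta<2$. Take $x'=x+\lambda v$, with $v$ from Section 5.2.2 and a constant $0<\lambda<\min(1/2,d)$. By (11) we may use it in (13). Let $L$ be the maximum of $|\phi'|$ on $[1/2,A+1]$.

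In a selected block, the cells in $S$ increase $J$ by at most $L\lambda$ in total. A right cell outside $S$ changes $J$ by at most $\lambda v_j\log(\lambda/d)$, which is negative. The block's vector has $l_1$ norm one and sum at most $e^{-cN}$ in modulus, so its right cells carry mass at least $1/3$ when $\sigma$ is small.

Given the dominoes and the coin tosses, each right cell lies outside $S$ with probability $1-p$. The expected change of $J$ in a selected block is therefore at most

$$\lambda\Big[L+\frac{1-p}3\log\frac\lambda d\Big].$$

Fix $\lambda$ so small that this is at most $-\lambda$. The law of large numbers gives $J(x)-J(x')\gtrsim n\rho/N$ with high probability. Since $\beta<2$, (10) shows that this dominates $n\sigma$.

In both cases (13) yields, after letting $\beta\downarrow\theta$ in the second,

$$n^{-1}\big(J(x)-J(\hat x_{ME})\big)\ge\sigma^{\alpha+o(1)}. \tag{14}$$

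*From entropy to distance.* Fix $\delta\in(0,1)$. The function $\phi$ is bounded below, and is Hölder continuous of order $1-\delta$ on bounded intervals. Hence $\phi(s)-\phi(t)\lesssim|s-t|^{1-\delta}$ for $0\le s\le A$ and $t\ge0$. By Jensen's inequality, the left side of (14) is

$$\lesssim\big(n^{-1}\|\hat x_{ME}-x\|_1\big)^{1-\delta}.$$

Letting $\delta\downarrow0$ gives the lower bound. ∎

### 5.4 Proof of Theorem 4

(a) Comparing $\hat x_q$ with the candidate $x$ gives $\|\Pi(\hat x_q-x)\|_q\le2\|K^+z\|_q$. The coordinates of $K^+z$ are centered Gaussians of variance at most $2\sigma^2$, so $E\|K^+z\|_q^q\lesssim n\sigma^q$. Now apply (9).

(b) Repeat the proof of Proposition 1 with $Z_N$ replaced by $S\cap(-N,N)$. By independence, Lemma 1 then holds with $\Lambda_0$ in place of $\Lambda$. Fix $\beta>\theta_0$, take the resulting $c$, and let $N$ be the least integer with $e^{-cN}\le\sigma$. With probability $\gtrsim\sigma^\beta$, a given block carries a vector $v$ that is determined by $S$, is supported on $S$, and has $\|v\|_1=1$ and $\|Kv\|_2\le\sigma$.

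Condition on such an $S$. The shift $x\mapsto x+v/4$ changes the uniform law of the amplitudes by at most $1/4$ in total variation. The shift $z\mapsto z-Kv/4$ changes the law of the noise by at most $1/8$. Together they leave $y$ fixed. Hence the laws of $(x,y)$ and $(x+v/4,y)$ differ by at most $3/8$.

Take norms over the block. The events $\|\hat x-x\|_1<1/8$ and $\|\hat x-x-v/4\|_1<1/8$ are disjoint, and their probabilities differ by at most $3/8$. So the first has probability at most $11/16$, and the expected error in the block is at least $5/128$.

Summing over blocks gives $n^{-1}E\|\hat x-x\|_1\gtrsim\sigma^\beta/N$. Since $N\lesssim\log(1/\sigma)$, any $\beta<\theta_0+\delta$ gives the claim. ∎

## References

[1] A.H. Barnett. How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix? *SIAM Review* **64** (2022).

[2] D. Batenkov, L. Demanet, G. Goldman and Y. Yomdin. Conditioning of partial nonuniform Fourier matrices with clustered nodes. *SIAM J. Matrix Anal. Appl.* **41** (2020).

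[3] E.J. Candès and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* **35** (2007).

[4] B. Davis. On the weak type (1,1) inequality for conjugate functions. *Proc. Amer. Math. Soc.* **44** (1974).

[5] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer (1998).

[6] D.L. Donoho. Superresolution via sparsity constraints. *SIAM J. Math. Anal.* **23** (1992).

[7] D.L. Donoho, I.M. Johnstone, J.C. Hoch and A.S. Stern. Maximum entropy and the nearly black object. Technical Report 213, Department of Statistics, U.C. Berkeley (1989, revised 1990); *J. Roy. Statist. Soc. B* **54** (1992).

[8] D.L. Donoho and J. Tanner. Sparse nonnegative solution of underdetermined linear equations by linear programming. *Proc. Natl. Acad. Sci. USA* **102** (2005).

[9] D. Gale. Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.* **7** (1963).

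[10] R.B. Griffiths. Nonanalytic behavior above the critical point in a random Ising ferromagnet. *Phys. Rev. Lett.* **23** (1969).

[11] S.F. Gull and G.J. Daniell. Image reconstruction from incomplete and noisy data. *Nature* **272** (1978).

[12] M. Haikin and R. Zamir. Analog coding of a source with erasures. arXiv:1602.03498 (2016).

[13] B.F. Logan. *Properties of High-Pass Signals.* Ph.D. thesis, Columbia University (1965).

[14] V.I. Morgenshtern and E.J. Candès. Super-resolution of positive sources: the discrete setup. *SIAM J. Imaging Sci.* **9** (2016).

[15] S.K. Pichorides. On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov. *Studia Math.* **44** (1972).

[16] E.B. Saff and V. Totik. *Logarithmic Potentials with External Fields.* Springer (1997).

[17] R. Shah and J. Urschel. On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices. arXiv:2604.15135 (2026).

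[18] G.H. Tucci and P.A. Whiting. Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices. arXiv:1202.3184 (2012).
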